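# The Number of Unknowns Needed to Solve a Separable Convex Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a single resource, the binding bounds of a separable convex allocation problem can be found by function evaluations, after which one equation in one unknown remains. We determine what replaces this for arbitrary linear constraints. The costs are black boxes, the exact optimum is required, and an algorithm may use continuous operations, sign tests and finitely many calls to a root finder. Each root must be unique and depend continuously on the data. We count the unknowns that are solved for simultaneously, not the number of calls.

If calls are not nested, the minimal number of unknowns equals an explicit combinatorial parameter of the constraints. If they may be nested, it lies between the matroid path-width of the constraints and $\lceil\log_2N\rceil$ times that width, where $N$ is the number of variables. The path-width is the exact answer for costs close to a generic quadratic, and in general the logarithm cannot be removed. We also characterize the systems of equations and bounds for which one unknown suffices, and those for which evaluations alone find the binding bounds.

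## 1 Introduction

Consider the resource allocation problem

$$\min\ \sum_{k=1}^N f_k(x_k)\qquad\text{s.t. } x\in P, \tag{1}$$

where $P$ is a known nonempty polyhedron. The main case is

$$P=\{x: Ax=b,\ l\le x\le u\}, \tag{2}$$

where $l_k<u_k$ and the bounds may be infinite. We assume that each marginal cost $F_k=f_k'$ is a continuous increasing bijection of $\mathbb R$, so that the optimum $x^*$ exists and is unique. A strictly convex $C^1$ cost on a compact interval can be extended to meet this assumption.

For one resource, the methods of Zipkin (1980), Bitran and Hax (1981) and Nielsen and Zenios (1992) reduce (1) to equations in one unknown; see Patriksson and Strömberg (2015) for a survey. De Waegenaere and Wielhouwer (2001, 2012) find all binding bounds by evaluations at the bounds, and then need a single root. Scalar equations also suffice for polymatroid constraints (Fujishige 1980, Groenevelt 1991). For networks, the method of Végh (2016) relies on an oracle for larger systems. With quadratic costs such systems are linear, and strongly polynomial algorithms exist for constraint matrices with small integer entries (Cui et al. 2026). With general costs, root finding cannot be replaced by a strongly polynomial number of arithmetic operations (Hochbaum 1994).

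This leaves open how large the equations have to be. With $m$ resources one usually solves for $m$ multipliers, jointly or in $m$ nested loops. Tearing methods can reduce this number (Kron 1963, Steward 1965), as can the mixed analysis of electrical networks (Ohtsuki et al. 1970). That literature optimizes over a prescribed family of formulations. To our knowledge, it does not exclude that a change of variables, or a long adaptive sequence of small equations, does better.

We prove lower bounds that cover such possibilities. Section 2 defines the model of computation, a *tearing number* $z(P)$ and a *path-width* $\operatorname{pw}(P)$. In this model:

- Without nesting, exactly $z(P)$ unknowns are needed.
- With nesting, at least $\operatorname{pw}(P)$ and at most $\operatorname{pw}(P)\lceil\log_2N\rceil$ unknowns are needed. The lower bound is attained when the curvatures are confined to a small box around a generic point. For unrestricted curvatures, some systems of path-width at most two need $\Omega(\log N)$ unknowns.
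- For a connected system of equations with one bound, deciding whether the bound is binding saves at most one unknown relative to the path-width.

The lower bounds hold for costs whose curvatures lie in any prescribed box with nonempty interior, however many evaluations and calls are made. They rest on a dimension argument related to those of Mount and Reiter (1974) and Abelson (1980) for continuous messages. The algorithms are forms of tearing and of nested dissection (George 1973). What is new about them is that they match the lower bounds.

Section 2 proves the lower bounds and Section 3 gives the algorithms. Section 4 applies the results to the usual methods, and Section 5 concludes.

## 2 Characterization of the number of unknowns

Let $L$ be an affine subspace of $\mathbb R^N$ with direction space $W$, and let $V=W^\perp$. The minimizer $x(f)$ of $\sum_k f_k$ on $L$ and its gradient $s(f)$ form the unique solution of

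$$x\in L,\qquad s\in V,\qquad s_k=F_k(x_k)\ \text{ for all }k. \tag{3}$$

The subscript $S$ denotes projection on the coordinates in $S$. We use the following notation; see Oxley (2011) for the standard matroid facts.

- The *connectivity* of $S$ is $\lambda(S)=\dim W_S+\dim V_S-|S|$. This function is nonnegative and submodular. If $W=\ker A$, then $\lambda(S)$ is the dimension of the intersection of the span of the columns in $S$ with the span of the other columns.
- The *components* are the minimal nonempty sets with $\lambda=0$. They partition the variables, $W$ is the direct sum of its projections on them, and $\lambda$ is additive over them. We call $W$ *connected* if there is one component.
- For $k\notin S$, we say that $S$ *determines* $x_k$ if every $w\in W$ with $w_S=0$ has $w_k=0$. It determines $s_k$ if the same holds for $V$. Equivalently, some $w\in W$ supported in $S\cup\{k\}$ has $w_k\ne0$.
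- In an ordering of the variables, $k$ is a *rise* if its predecessors determine neither $x_k$ nor $s_k$, and a *fall* if they determine both. The connectivity of the prefix goes up by one at a rise, goes down by one at a fall, and is otherwise unchanged. So there are as many falls as rises.
- For connected $W$, $z(W)$ is the least number of rises in an ordering. In general it is the maximum of this number over the components.
- The *width* of an ordering is the largest connectivity of a prefix. The least width is the path-width $\operatorname{pw}(W)$, and $\operatorname{pw}_e(W)$ is the least width of an ordering that starts with $e$. The path-width equals its maximum over the components, so $\operatorname{pw}(W)\le z(W)$.
- $z(P)$ and $\operatorname{pw}(P)$ are the maxima of $z(W)$ and $\operatorname{pw}(W)$ over the direction spaces $W$ of the nonempty faces of $P$.

Let $\mathcal F$ be the class of all instances $f=(f_1,\dots,f_N)$. For a box $Q=\prod_k[\alpha_k,\beta_k]$ with $0<\alpha_k<\beta_k$, let $\mathcal F_Q$ consist of the instances for which all difference quotients of each $F_k$ lie in $[\alpha_k,\beta_k]$. Convergence of instances means locally uniform convergence of all $f_k$ and $F_k$. With this topology $\mathcal F_Q$ is a complete metric space. By strict convexity, $x(f)$ and $s(f)$ are continuous.

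An *algorithm* is a possibly infinite tree of instructions that halts on every instance of its class. It may depend on $P$ and on the class. It stores real numbers and has four kinds of instructions.

- An *evaluation* returns $(x,f_k(x),F_k(x))$, where either $x$ or $F_k(x)$ is prescribed. We say that it *reveals* the point $x$ of variable $k$.
- An *operation* applies to the stored numbers any function that is continuous on its domain.
- A *test* branches on whether a stored number is negative, zero or positive.
- A *call* specifies a subprogram that computes a vector $\Psi(t)$ from the stored numbers and from unknowns $t\in\mathbb R^j$, and it returns the root of $\Psi$. The subprogram must halt for every $t$, and may itself make calls. The root must be unique and must depend continuously on the stored numbers and the instance.

Continuity of the root is automatic when $\Psi$ is jointly continuous and strictly monotone in one unknown. The condition prevents several unknowns from being encoded in the digits of one.

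An algorithm *uses $j$ unknowns* if the calls in progress never have more than $j$ unknowns in total. It is *flat* if no subprogram makes a call.

The *trace* of an instance is the sequence of executed steps, in which each call is followed by the steps of its subprogram at the root. The call is *open* during these steps. Trials at other values of $t$ are not part of the trace. We regard the main program as a call without unknowns. A *moment* is a position between steps of the trace.

**Lemma 1** *Suppose that $f$ and $f'$ have the same values and derivatives at all points revealed in the trace of $f$ before moment $\tau$. Then their traces agree up to $\tau$, unless they first differ in the root of a call that is open at $\tau$.*

**Proof:** Evaluations, operations and tests preserve agreement. Consider a call that both instances reach with the same stored numbers and that closes before $\tau$. Run its subprogram on $f'$, at the root $t$ found for $f$. By induction on the depth of nesting, it repeats the steps made for $f$ and returns zero. Since roots are unique, $t$ is also the root for $f'$. ∎

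We study an algorithm on one of two sets $\mathcal U_0\subset\mathcal F_Q$.

- **Setting A.** $L$ is the affine hull of a face $\Phi$ of $P$. The set $\mathcal U_0$ consists of the $f$ for which $x(f)$ is in the relative interior of $\Phi$, and $\Phi$ is exactly the set of minimizers of $s(f)\cdot x$ on $P$. These conditions are relatively open in $L$ and $V$, so $\mathcal U_0$ is open. On $\mathcal U_0$ we have $x^*=x(f)$.
- **Setting B.** $P=\{x\in L:x_e\ge l_e\}$, where $x_e$ is not constant on $L$, and $\mathcal U_0=\{f:x_e(f)=l_e\}$. This set is closed.

In both settings $\mathcal U_0$ contains a quadratic instance and is an open subset of a complete metric space. Membership in $\mathcal U_0$ depends only on $(x(f),s(f))$.

Fix $q$ in the interior of $Q$. If the columns of $M$ form a basis of $W$, put

$$K=M\,(M^{\top}\operatorname{diag}(q)\,M)^{-1}M^{\top}.$$

For every $\theta\in\mathbb R^N$, the vector $w=-K\theta$ is the unique $w\in W$ with $\operatorname{diag}(q)w+\theta\in V$.

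**Lemma 2** *There are $f\in\mathcal U_0$, intervals $I_k\ni x_k(f)$ and instances $f^\theta\in\mathcal F_Q$, defined and continuous for $\theta$ near $0$, with $f^0=f$ and the following properties.*

*i) The function $f^\theta_k$ depends only on $\theta_k$ and coincides with $f_k$ outside $I_k$. Moreover, $x(f^\theta)=x(f)-K\theta$.*

*ii) For all $f^\theta\in\mathcal U_0$, the trace consists of the same instructions, and its numbers are continuous in $\theta$.*

*iii) An evaluation of variable $k$ in this sequence either reveals $x_k(f^\theta)$ for all these $\theta$, or reveals a point outside $I_k$ for all of them.*

**Proof:** We first shrink $\mathcal U_0$, one step of the trace at a time. Suppose that the steps so far are the same on a nonempty relatively open set and have produced continuous numbers. Then the next instruction is the same on that set, and any number it produces is continuous.

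If the instruction is a test, the tested number either vanishes on the whole set or has a fixed sign on a nonempty open subset. We pass to such a set. If it is an evaluation of variable $k$, we do the same for the difference between the revealed point and $x_k(f)$.

Choose each new set with its closure inside the previous one, and with diameters tending to zero. If the process never ended, completeness would give an instance with an infinite trace. So it ends with a nonempty relatively open set $\mathcal U\subset\mathcal U_0$.

Take an instance in $\mathcal U$, with solution $(x,s)$ of (3), and write $F_k(x_k+y)=s_k+q_ky+h_k(y)$. Replace $h_k(y)$ by $h_k(\sigma(y))$, where $\sigma(y)=\operatorname{sign}(y)\max\{|y|-\varepsilon,0\}$, and keep the value $f_k(x_k)$. The difference quotients of $\sigma$ lie in $[0,1]$, so the new instance belongs to $\mathcal F_Q$. It has the same solution $(x,s)$, and it lies in $\mathcal U$ for small $\varepsilon$. Call it $f$. Its marginal cost $F_k$ is linear with slope $q_k$ on $[x_k-\varepsilon,x_k+\varepsilon]$.

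Within this range, choose a closed interval $I_k$ around $x_k$ that contains no other point of variable $k$ revealed in the trace of $f$. Let $\varphi_k$ be smooth and supported in $I_k$, with $\varphi_k'=1$ near $x_k$. Put $f_k^\theta=f_k+\theta_k\varphi_k$.

For small $\theta$ we have $f^\theta\in\mathcal F_Q$, and $x-K\theta$ satisfies (3) for $f^\theta$. This gives i). If $f^\theta\in\mathcal U_0$ and $\theta$ is small, then $f^\theta\in\mathcal U$. The construction of $\mathcal U$ and continuity give ii) and iii). ∎

An evaluation of the first kind in iii) is a *hit*. Let $S(\tau)$ be the set of variables that have been hit before moment $\tau$.

**Lemma 3** *Let a call $c$ and the calls enclosing it have $j$ unknowns in total. Let $E$ be a linear space such that $f^\theta\in\mathcal U_0$ for all small $\theta\in E$. Suppose that for each nonzero $\theta\in E$ there is a moment $\tau$, at which no other calls are open, with*

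$$\theta_{S(\tau)}=0\qquad\text{and}\qquad (K\theta)_{S(\tau)}\neq0.$$

*Then $\dim E\le j$.*

**Proof:** Let $t(\theta)\in\mathbb R^j$ list the roots of these calls for $f^\theta$. This map is continuous near $0$ in $E$.

Suppose that $t(\theta)=t(\theta')$ with $\theta\ne\theta'$, and take the moment $\tau$ that belongs to $\theta-\theta'$. For $k\in S(\tau)$, the functions $f_k^\theta$ and $f_k^{\theta'}$ are identical. For other $k$, all points revealed before $\tau$ lie outside $I_k$, where both functions coincide with $f_k$. By Lemma 1 the traces agree up to $\tau$.

In particular, their hits reveal the same points. Thus $(K\theta)_{S(\tau)}=(K\theta')_{S(\tau)}$, a contradiction. So $t$ is a continuous injection, and Brouwer's theorem on invariance of domain gives $\dim E\le j$. ∎

**Lemma 4** *For every $S$, the map $\theta\mapsto(K\theta)_S$ has rank at least $\lambda(S)$ on $\{\theta:\theta_S=0\}$.*

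**Proof:** If $\theta$ is in its kernel, then $w=-K\theta\in W$ and $v=\operatorname{diag}(q)w+\theta\in V$ both vanish on $S$, and together they determine $\theta$. The space of such pairs $(w,v)$ has dimension $N-\dim W_S-\dim V_S=N-|S|-\lambda(S)$. The domain has dimension $N-|S|$. ∎

**Theorem 1** *Let $Q$ be any box as above, and let an algorithm solve (1) for all $f\in\mathcal F_Q$. Then:*

*i) It uses at least $\operatorname{pw}(P)$ unknowns.*

*ii) If it is flat, it uses at least $z(P)$ unknowns.*

**Proof:** Take any face in Setting A, and a component $C$ of its direction space with $|C|\ge2$.

Every variable $k$ with $W_{\{k\}}\ne\{0\}$ is hit. Otherwise a change of $\theta_k$ alone would leave the trace and the output unchanged, by Lemma 1, although it moves the optimum because $K_{kk}>0$. In particular all variables of $C$ are hit. Order them by their first hits.

i) Fix a moment $\tau$. Lemma 4 gives a space of dimension $\lambda(S(\tau))$ to which Lemma 3 applies, with $c$ the innermost open call. Hence

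$$\lambda(S(\tau)\cap C)\le\lambda(S(\tau))\le\text{the number of unknowns open at }\tau. \tag{4}$$

So the number of unknowns is at least the width of the ordering of $C$.

ii) Whenever only the main program is open, (4) shows that $S(\tau)\cap C$ is empty or equal to $C$. Therefore all first hits of $C$ occur in a single call $c$.

Let $E$ consist of the vectors supported on the falls of the ordering. For nonzero $\theta\in E$, let $k$ be the first variable with $\theta_k\ne0$, and let $\tau$ be the moment just before its first hit. Then $\theta_{S(\tau)}=0$.

Suppose that also $(K\theta)_{S(\tau)}=0$. Then $w=-K\theta$ and $v=\operatorname{diag}(q)w+\theta$ vanish on the predecessors of $k$. Since $k$ is a fall, $w_k=v_k=0$. This gives $\theta_k=0$, a contradiction.

Lemma 3 therefore applies. The call $c$ has at least as many unknowns as there are falls, which is at least $z(W_C)$. ∎

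Lemma 3 can give more than the path-width, because we are free to choose $q$.

**Theorem 2** *For $n\ge2$, let $P$ be defined in the $N=2n$ variables $x_i,x_i'$ by*

$$x_i-x_i'=x_{i+1}+x_{i+1}',\qquad i=1,\dots,n-1.$$

*Then $\operatorname{pw}(P)\le2$. If $(1,\dots,1)$ is in the interior of $Q$, every algorithm that solves (1) on $\mathcal F_Q$ uses at least $\frac13\log_2n$ unknowns.*

**Proof:** In the ordering $x_1,x_1',x_2,x_2',\dots$, at most two equations involve both a given prefix and its complement. So the width is at most two.

Let $e_i,e_i'$ be the unit vectors. An orthogonal basis of $W$ is given by $e_i-e_i'+e_{i+1}+e_{i+1}'$ for $i=0,\dots,n$, where terms with index $0$ or $n+1$ are omitted. Take $q=(1,\dots,1)$, so that $K$ is the orthogonal projection on $W$. Its entry for $(x_i,x_{i+1})$ is $1/4$, and its entry for $(x_i,x_h)$ is zero if $|i-h|\ge2$.

As in Theorem 1, every variable is hit. For $1\le i<n$, let $c_i$ be the innermost call that contains the first hits of both $x_i$ and $x_{i+1}$. Between these two hits there is a moment $\tau_i$ at which only $c_i$ and the calls enclosing it are open.

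The calls $c_i$ and $c_{i+1}$ contain a common hit, so one contains the other. It follows that, in any interval of indices, some $c_i$ contains all the others. Starting from $\{1,\dots,n-1\}$, select such an index, pass to the larger of the two remaining subintervals, and repeat. This is the usual argument for the tree-depth of a path. It selects at least $\log_2n$ indices whose calls form a chain under inclusion. Keep at least a third of them, all congruent modulo $3$.

For each kept $i$, let $a_i$ be the one of $x_i,x_{i+1}$ that is hit first, and let $b_i$ be the other. Let $E$ consist of the vectors supported on the $b_i$. For nonzero $\theta\in E$, choose $i$ with $\theta_{b_i}\neq0$ and with $\tau_i$ as early as possible. Then $\theta_{S(\tau_i)}=0$ and $a_i\in S(\tau_i)$, while $(K\theta)_{a_i}=\theta_{b_i}/4\ne0$. Lemma 3, applied to the innermost call of the chain, gives the bound. ∎

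We now turn to the question of whether a bound is binding.

**Theorem 3** *Let $W$ be connected, $N\ge2$ and $P=\{x\in L:x_e\ge l_e\}$. An algorithm that decides whether $x_e^*=l_e$ for all $f\in\mathcal F_Q$ uses at least $\operatorname{pw}_e(W)-1$ unknowns.*

**Proof:** We work in Setting B. Note that $x_e^*=l_e$ if and only if $x_e(f)\le l_e$.

Let $k\ne e$. Since $W$ is connected, some $w\in W$ of minimal support has $w_ew_k\ne0$. Set $q_i=1$ on this support and let the other $q_i$ tend to infinity. Then $K$ tends to $ww^\top/\|w\|^2$, so the rational function $K_{ek}(q)$ is not identically zero. We can therefore choose $q$ in the interior of $Q$ with $K_{ek}\ne0$ for all $k\neq e$.

Every $k\ne e$ is hit. Otherwise a small $\theta_k$ of the right sign would give $x_e(f^\theta)>l_e$ without changing the answer of the algorithm. Put $e$ first and order the other variables by their first hits.

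Fix a moment $\tau$ and let $S=S(\tau)\cup\{e\}$. By Lemma 4, there is a space of dimension $\lambda(S)$ of vectors vanishing on $S$ on which $\theta\mapsto(K\theta)_S$ is injective. Let $E$ be its intersection with $\{(K\theta)_e=0\}$.

For small $\theta\in E$ we have $f^\theta\in\mathcal U_0$, and nonzero $\theta\in E$ satisfy $(K\theta)_{S(\tau)}\ne0$. By Lemma 3, at least $\lambda(S)-1$ unknowns are open at $\tau$. Every nonempty prefix of the ordering is such a set $S$, which proves the theorem. ∎

## 3 The Algorithms

It suffices to solve (3) on affine subspaces. Indeed, we can run through the faces $\Phi$ of $P$ and compute the minimizer $x$ on the affine hull of each. We accept $x$ if $x\in\Phi$ and every point of $\Phi$ minimizes the linear function with coefficients $F_k(x_k)$ on $P$. This takes finitely many linear tests. Any accepted point is optimal, and the face that has $x^*$ in its relative interior is accepted.

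Fix $L$, number the variables according to an ordering, and let $S_k=\{1,\dots,k\}$. The following procedure has one unknown for each rise.

**Algorithm SWEEP**

For $k=1,\dots,N$, carry out the step that applies.

**Step 1:** If $k$ is a rise, set $x_k$ equal to its unknown and put $s_k=F_k(x_k)$.

**Step 2:** If the predecessors determine only $x_k$, compute it from the condition $x\in L$ and put $s_k=F_k(x_k)$.

**Step 3:** If they determine only $s_k$, compute it from the condition $s\in V$ and put $x_k=F_k^{-1}(s_k)$.

**Step 4:** If $k$ is a fall, compute both $x_k$ and $s_k$ from these conditions, and record the residual $s_k-F_k(x_k)$.

After variable $k$, the computed values lie in $L_{S_k}\times V_{S_k}$. The *flat sweep* passes all unknowns and all residuals to a single call.

For the *nested sweep*, match each rise $i$ with the first $i'>i$ for which $\lambda(S_{i'})=\lambda(S_{i-1})$, and call $B=\{i,\dots,i'\}$ a *block*. Any two blocks are disjoint or nested. At the rise $i$ we make a call with the single unknown $x_i$. Its subprogram sweeps through $B$, treating inner blocks in the same way, and returns the residual at $i'$. We then repeat the sweep of $B$ at the root and continue. The number of open unknowns never exceeds the width of the ordering.

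**Theorem 4** *For every nonempty polyhedron $P$:*

*i) A flat algorithm with $z(P)$ unknowns solves (1) on $\mathcal F$.*

*ii) There is a nonzero polynomial $p$, depending only on $P$, such that $\operatorname{pw}(P)$ nested scalar unknowns suffice on $\mathcal F_Q$ whenever $p$ has no zero in $Q$.*

*iii) In the situation of Theorem 3, there is a nonzero polynomial $p$ such that $\operatorname{pw}_e(W)-1$ unknowns suffice for the decision whenever $p$ has no zero in $Q$.*

*iv) An algorithm with $\operatorname{pw}(P)\lceil\log_2N\rceil$ unknowns solves (1) on $\mathcal F$.*

**Proof:** i) Treat the components one at a time, each with an ordering that has the fewest rises. The residuals $\Psi(t)$ vanish exactly when the computed pair solves (3). Conversely, if $t$ lists the coordinates of $x(f)$ at the rises, the sweep reproduces the solution of (3). So the root is unique and continuous in $f$.

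ii) Among the orderings of least width, take one that minimizes $\sum_k\lambda(S_k)$. We claim that every block $\{i,\dots,i'\}$ satisfies

$$\lambda(Y)\ge\lambda(S_{i-1})\qquad\text{whenever } S_{i-1}\subset Y\subset S_{i'}. \tag{5}$$

The proof is the uncrossing argument used for linked decompositions (Geelen et al. 2002). Suppose that (5) fails, and let $Y$ minimize $\lambda$ in this range. Move the elements of $Y$ to the front of the block, keeping the relative orders.

The new prefix that ends with an element $k$ of the block is $S_k\cap Y$ or $S_k\cup Y$. Both sets have connectivity at least $\lambda(Y)$. By submodularity, both then have connectivity at most $\lambda(S_k)$. For the last element $k$ of $Y$, the new prefix is $Y$, and $\lambda(Y)<\lambda(S_{i-1})\le\lambda(S_k)$. Thus the width does not increase and the sum decreases. This contradiction proves (5).

Fix a block $B$ and put $S=S_{i-1}$. Let the columns of $G$ and $H$ be bases of

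$$W^B=\{w_B:w\in W,\ w_S=0\}\qquad\text{and}\qquad V^B=\{v_B:v\in V,\ v_S=0\}.$$

For $X\subset B$, the submatrices formed by the rows in $X$ satisfy

$$\operatorname{rank}G_X+\operatorname{rank}H_X=|X|+\lambda(S\cup X)-\lambda(S)\ge|X|,$$

with equality for $X=B$.

The matroid partition theorem (Edmonds and Fulkerson 1965) states the following: if two matroids on $B$ have $r_1(X)+r_2(X)\ge|X|$ for all $X$, then $B$ splits into an independent set of each. Hence there is an $X$ for which $G_X$ and $H_{B\setminus X}$ are square and nonsingular. By Laplace expansion,

$$p_B(q)=\det\,[\,\operatorname{diag}(q_B)\,G\ \ \ H\,]$$

contains the monomial $\prod_{k\in X}q_k$ with a nonzero coefficient. Let $p$ be the product of the $p_B$ over all blocks and all faces.

Suppose that $p$ has no zero in $Q$. By compactness there is a $\gamma>0$ such that

$$\|v-\operatorname{diag}(q_B)\,w\|\ge\gamma\|w\|\qquad\text{for all } w\in W^B,\ v\in V^B,\ q\in Q. \tag{6}$$

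Assume by induction that the calls inside $B$ have unique continuous roots. Then the residual $\Psi(t)$ of $B$ is jointly continuous in $t$, the stored numbers and the instance.

Compare the sweeps of $B$ for two values $t$ and $t'$. Their differences are vectors $w\in W^B$ and $v\in V^B$, with $w_i=t-t'$. Choose $q\in Q$ so that $q_kw_k$ is the difference of the two values of $F_k(x_k)$, for each $k\in B$. Then $v-\operatorname{diag}(q_B)w$ vanishes except at $i'$, where it equals $\Psi(t)-\Psi(t')$.

By (6), $|\Psi(t)-\Psi(t')|\ge\gamma|t-t'|$. So $\Psi$ is a strictly monotone bijection of $\mathbb R$, and its root is unique and continuous. At the end of the nested sweep all residuals vanish, so (3) holds.

iii) Use only orderings that start with $e$. The uncrossing keeps $e$ first, because (5) is trivial for $i=1$. Since $W$ is connected, the first block contains all variables, and its root is $x_e(f)$. Instead of making this outermost call, evaluate its strictly monotone function $\Psi$ at $l_e$ and $l_e+1$. The two values show whether $x_e(f)\le l_e$.

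iv) Write $W=\ker A$ and take an ordering of least width. In the rest of this proof, $A_C$ denotes the columns of $A$ in $C$. For an interval $C$ of the ordering and a vector $\beta$ in the span of $A_C$, we recursively minimize $\sum_{k\in C}f_k$ subject to $A_Cx_C=\beta$. A single variable is either fixed by the constraint or equal to $F_k^{-1}(0)$.

Otherwise, split $C$ into two halves $S$ and $T$. Write $\beta=\beta_S+\beta_T$, linearly in $\beta$, with the terms in the spans of $A_S$ and $A_T$. Let the columns of $G$ be a basis of the intersection of these spans. There are at most $\operatorname{pw}(W)$ such columns.

For given $t$, solve the two halves with right-hand sides $\beta_S+Gt$ and $\beta_T-Gt$, and let $\pi_S,\pi_T$ be their multiplier vectors. Return $\Psi(t)=G^\top(\pi_S-\pi_T)$. This vanishes exactly when the halves admit a common multiplier vector, that is, when together they form the optimum on $C$. So the root is unique and continuous. The recursion has $\lceil\log_2N\rceil$ levels. ∎

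Almost every positive $q$ lies in the interior of a box on which $p$ has no zero. On such boxes, Theorems 1 i) and 3 are therefore exact. Theorem 1 ii) is exact on $\mathcal F$ and on every $\mathcal F_Q$.

## 4 Computational Efficiency

The algorithms of Section 3 economize on the size of the equations. Since they enumerate faces, their number of calls can be exponential. Theorem 1 shows that no increase in the number of calls permits smaller equations than its bounds state.

In Sections 4.1 and 4.2, $P$ has the form (2) and contains a point with $l<x<u$. The direction space of a face is obtained from $\ker A$ by fixing variables. This deletes columns of $A$ and cannot increase $\lambda$. Hence $\operatorname{pw}(P)=\operatorname{pw}(\ker A)$.

The following table gives the exact number of unknowns on $\mathcal F$ in the cases treated below.

| Constraints | Flat | Nested |
|---|---|---|
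| Production and inventory system | $1$ | $1$ |
| $m$ resources in general position | $\min\{m,N-m\}$ | $\min\{m,N-m\}$ |
| $2\times n$ transportation problem, $n\ge3$ | $n-1$ | $2$ |

### 4.1 Comparison with multiplier search

**Corollary 1** *If $A$ has $m<N$ rows and every $m$ of its columns are independent, exactly $\min\{m,N-m\}$ unknowns are needed, with or without nesting.*

**Proof:** Here $\lambda(S)=\min\{|S|,m\}+\min\{N-|S|,m\}-m$, so every ordering has width $\min\{m,N-m\}$. On any face, each rise increases both the rank of the columns in the prefix and the dimension of the projection of $W$ on the prefix. So there are at most $\min\{m,N-m\}$ rises. Apply Theorems 1 and 4 i). ∎

For $N\ge2m$, a search over the $m$ multipliers thus has the smallest possible dimension. In particular, no finite sequence of unnested scalar equations solves a problem with two resources and four activities in general position.

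Nesting can nevertheless help greatly. Consider nonnegative shipments with $x_{1h}+x_{2h}=b_h$ for $h=1,\dots,n$ and $\sum_hx_{1h}=a$. The space $W$ is connected and has dimension $n-1$.

In any ordering, consider the first variable $k$ of a destination $h$. Its predecessors do not determine $s_k$, because every $w\in W$ with $w_k\ne0$ is also nonzero on the other variable of $h$. They do not determine $x_k$ unless $h$ is the last destination to appear. Hence $z(P)=n-1$.

A connected space with an ordering of width one has only one rise in that ordering. So the path-width is at least two for $n\ge3$. Two nested unknowns suffice on every face: an outer multiplier $\pi$, and for each free destination the root of $F_{1h}(x)-F_{2h}(b_h-x)=\pi$.

### 4.2 Comparison with scalar root finding

A *production and inventory system* in $x_1,\dots,x_N$ is described by auxiliary stock levels $y_k$. It has $y_1=x_1$ and $x_N=y_{N-1}$, and for each $1<k<N$ one of

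$$y_k=y_{k-1}+x_k\quad(k\text{ is a flow}),\qquad\qquad y_k=y_{k-1}=x_k\quad(k\text{ is a stock}). \tag{7}$$

**Corollary 2** *The following are equivalent.*

*i) Problem (1) can be solved on $\mathcal F$ with at most one unknown.*

*ii) $\operatorname{pw}(\ker A)\le1$.*

*iii) After reordering, translating and multiplying the variables by nonzero constants, the equations of each component with at least two variables form a production and inventory system.*

*iv) The column matroid of $A$ has no minor $U_{2,4}$, $M(K_4)$, $M(K_{2,3})$ or $M^*(K_{2,3})$.*

**Proof:** Theorem 1 gives i) ⇒ ii). Under ii), every component of every face has an ordering with at most one rise, so Theorem 4 gives i). The equivalence of ii) and iv) is the excluded-minor theorem of Kashyap (2008) for matroids of path-width at most one. A system (7) has width one, because only $y_k$ links $S_k$ with the remaining variables.

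It remains to prove ii) ⇒ iii). Translate so that $b=0$, and take a component with an ordering of width one, numbered $1,\dots,N$. Let $g_k$ span the intersection of the spans of the columns $A_1,\dots,A_k$ and $A_{k+1},\dots,A_N$, and put $g_0=g_N=0$. Then $Ax=0$ if and only if there are numbers $y_k$ with

$$y_kg_k=y_{k-1}g_{k-1}+x_kA_k\qquad\text{for all }k.$$

None of $x_1,\dots,x_N,y_1,\dots,y_{N-1}$ vanishes identically on $\ker A$. So for $1<k<N$, the nonzero vectors $g_{k-1},A_k,g_k$ satisfy a linear relation with all three coefficients nonzero.

If they span a line, rescaling $x_k$ and $y_k$ gives the first equation in (7). If they span a plane, the relation is unique up to a factor, and rescaling gives the second. The equations for $k=1$ and $k=N$ give $y_1=x_1$ and $x_N=y_{N-1}$ after rescaling. ∎

### 4.3 Comparison with De Waegenaere and Wielhouwer

These authors identify the binding bounds without solving any equation. They also observe that their final equation does not require the inverse marginal cost of one selected variable. The next result shows that one activity without an available inverse is exactly how far identification by evaluation extends.

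**Corollary 3** *Let $\ker A$ be connected and $N\ge2$. The binding bounds can be found on $\mathcal F$ without calls, for every feasible choice of $b,l,u$, if and only if reordering, translating and rescaling the variables brings the equations into the form*

$$x_1+\dots+x_n+y_1=D,\qquad y_1=\dots=y_r\qquad(n,r\ge1). \tag{8}$$

**Proof:** Suppose that (8) holds. Merge the $y_i$ into one variable $y$ with bounds $l_0,u_0$, whose marginal cost $F_0$ is the sum of their marginal costs. Put $\xi_k(\mu)=\min\{\max\{F_k^{-1}(\mu),l_k\},u_k\}$.

If the bounds on $y$ are ignored, its optimal value $y^\circ$ is the root of the strictly increasing function $y+\sum_k\xi_k(F_0(y))-D$. By convexity, $y^*$ is the point of $[l_0,u_0]$ nearest to $y^\circ$. Evaluating this function at the finite bounds thus shows whether $y^*$ is at a bound.

If it is, a single-resource problem remains, and the test of De Waegenaere and Wielhouwer applies: $x_k^*=l_k$ if and only if $\sum_i\xi_i(F_k(l_k))\ge D-y^*$, and symmetrically for $u_k$. If it is not, then $x_k^*=\xi_k(\mu^*)$, where $\mu^*$ is the root of the strictly increasing function $\mu-F_0(D-\sum_i\xi_i(\mu))$. Its signs at $F_k(l_k)$ and $F_k(u_k)$ decide the bounds of $x_k$.

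Conversely, suppose that no calls are needed. By Theorem 3, every variable starts an ordering of width one. Take one such ordering, write the equations as in (7), and divide $2,\dots,N-1$ into maximal runs of flows and of stocks. If there are at most two runs, the system has the form (8).

Suppose that there are at least three. The predecessors of a flow determine $s_k$, and those of a stock determine $x_k$. Exchanging $W$ and $V$ therefore exchanges the two types and preserves all widths. So we may assume that the second run $R$ consists of stocks, with common value $y$. Let $k\notin R$.

There are flows on both sides of $R$, so some $w\in W$ has $y=0$ and $w_k\ne0$. Thus $R$ does not determine $x_k$.

Next, let $w\in W$ be supported in $R\cup\{k\}$. It vanishes on one side of $R$, so $y=0$ and $w$ is supported in $\{k\}$. Since $W$ is connected, $w=0$. Thus $R$ does not determine $s_k$.

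Hence, in any ordering that starts in $R$, the first variable outside $R$ is a rise. Its predecessors already have connectivity at least one, so the width is at least two. This is a contradiction. ∎

## 5 Conclusion

For black-box separable convex costs, the size of the equations needed for an exact solution is governed by the matroids of the faces of the feasible set. Without nesting it equals the tearing number, so optimal tearing cannot be improved by any algorithm in our model. With nesting it equals the path-width near generic quadratic costs. For arbitrary costs it exceeds the path-width by at most a logarithmic factor, and a factor of this order does occur.

Among systems of equations and bounds with a strictly feasible point, one unknown suffices precisely when the components are production and inventory systems or single variables. For a connected matrix, evaluations alone find the binding bounds for all data precisely in the single-resource problem with one composite activity.

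We have not determined the nested number exactly for every $P$ when the costs are unrestricted. We have also not minimized the number of calls.
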